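# Why Forget-Only Unlearning Memorizes Beyond Its Deletion Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner sees the trained model, the forget set, and nothing else. Radić, Singhal and Sanyal (2026) showed that if it serves requests of at most $m$ examples, the model must memorize the retraining targets of those requests. We show that the same assumptions force it to memorize the targets of much larger requests. Our bound covers requests of every size and arbitrary randomized learners. It does not depend on the size of the model space, and it is attained, up to a vanishing additive error, for every choice of parameters. If the learner has one sufficiently likely output, the bound does not decay with the request size at all, and we locate this transition exactly. For canonical thresholds on $[N]$, the known lower bound is at most $m\log N$. We prove that when empty requests leave the model unchanged, the optimal memorization under $(\alpha,\varepsilon)$-Rényi unlearning is asymptotically $1.946\ldots\cdot m\sqrt{\alpha/\varepsilon}\,\log N$.

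## 1. Introduction

A service that trains on personal data may later be told to erase some of it. Certified unlearning lets it comply without retraining, provided the updated model is distributed almost like one that never saw the erased examples (Cao & Yang, 2015; Ginart et al., 2019). In the *forget-only* setting, the update must be computed from the trained model $M=\mathcal A(S)$ and the forget set $U$ alone.

Radić et al. (2026) proved that this has a price in memorization. If all requests of at most $m$ examples can be served, then $I(M;S)$ is at least the total new information in the targets of such requests, minus a penalty per request. Their bound ignores larger requests, is void for highly randomized learners, and levels off as the unlearning parameter $\varepsilon$ tends to zero. This leads to our first question: *Is it enough to memorize what $m$ deletions can expose?*

The answer is no. The unlearned model must resemble a freshly trained one, and a freshly trained one can serve another request. The guarantee therefore renews itself, although nothing was assumed about sequential deletion. Our main result gives the exact rate at which it decays.

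**Theorem 1.1** (Informal). *Suppose requests of size at most $m$ are served with $(\alpha,\varepsilon)$-Rényi unlearning. Let $U_1,\dots,U_K$ be requests of any sizes $|U_i|\le j_im$, with retraining targets $V_i$. Then*

$$I(M;S)\ \ge\ \sum_{i=1}^K\Big[p_{j_i}H(V_i\mid V_{<i},U_{\le i})-h(p_{j_i})\Big],$$

*where $h$ is binary entropy and the weights $p_j$ are explicit. Neither the weights nor the terms $h(p_j)$ can be improved.*

For small $\varepsilon$ and a noiseless empty request, the weights stay bounded below until $j$ is of order $\sqrt{\alpha/\varepsilon}$. Our second question is: *When is there no decay at all?* We find a sharp threshold in the probability of the learner's most likely output. Deterministic learners lie above it, as does every learner for which the recovery-error bound of Radić et al. is below $1/2$.

For canonical thresholds, these results determine the optimal memorization. An accurate deterministic scheme that supports *one* deletion must store every positive example. A randomized scheme must store about $1.946\,m\sqrt{\alpha/\varepsilon}$ examples' worth of information, and that much suffices.

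## 2. Preliminaries

Datasets are finite multisets. They range over a family $\mathcal D$ closed under deletion, such as all datasets or all realizable samples. The model space $\mathcal W$ is countable, except in Section E. The learner $\mathcal A$ and unlearner $\bar{\mathcal A}$ use fresh randomness in each call, and anything stored for deletion counts as part of the model. Write $Y_s=\bar{\mathcal A}(\mathcal A(s),\emptyset)$.

Logarithms are natural. Fix $\alpha>1$, $0\le\varepsilon<\infty$ and $m\ge1$. Let $\gamma=(\alpha-1)/\alpha$ and $d_\alpha(P,Q)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$, where $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$ if $P\ll Q$ and is infinite otherwise.

**Definition 2.1** (Radić et al., 2026). The pair $(\mathcal A,\bar{\mathcal A})$ satisfies *$(\alpha,\varepsilon)$-Rényi unlearning (RU)* if

$$d_\alpha\big(\bar{\mathcal A}(\mathcal A(s),u),\,Y_{s\setminus u}\big)\le\varepsilon$$

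for all $s\in\mathcal D$ and $u\subseteq s$ with $|u|\le m$. It has *$\eta$-utility* if $\mathbb P(\bar{\mathcal A}(w,\emptyset)\ne w)\le\eta$ for all $w\in\mathcal W$.

In applications, the model implements a standard learner and carries extra state. We make this explicit.

**Definition 2.2.** Fix a *reference learner* $a:\mathcal D\to\mathcal V$, with $\mathcal V$ finite. A *scheme* for $a$ is an $(\alpha,\varepsilon)$-RU pair with $\eta$-utility, together with a readout $f:\mathcal W\to\mathcal V$ such that $\mathbb P(f(Y_s)\ne a(s))\le\delta$ for all $s\in\mathcal D$.

**The earlier bound.** Let $\mathcal W$ be finite, and let $\Delta_{\mathcal A}$ be the worst-case probability that two independent runs of $\mathcal A$ on one dataset disagree. Put

$$\bar\beta=\min\{1,e^{\gamma\varepsilon}(\eta+\Delta_{\mathcal A})^\gamma\},\qquad F(\beta)=\max_{0\le b\le\beta}\big[h(b)+b\log(|\mathcal W|-1)\big].$$

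For requests of size at most $m$ and $W_i=\mathcal A(S\setminus U_i)$, the main theorem of Radić et al., in the sharper form of their full version, states

$$I(M;S)\ge\sum_{i=1}^KH(W_i\mid W_{<i},U_{\le i})-K\,F(\bar\beta).\tag{1}$$

Every pair covered by (1) is a scheme: take $f$ to be the identity, $a(s)$ the most likely value of $\mathcal A(s)$, and $\delta=\min\{1,\eta+\Delta_{\mathcal A}\}$.

## 3. Amplification of the Deletion Budget

This section shows that the model can answer requests that exceed the budget. The map

$$\psi(x)=\min\{y\in[0,1]:d_\alpha(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\varepsilon\}$$

records how far one use of RU can lower a probability. Define

$$p_1=\psi(1-\delta),\qquad p_{j+1}=\psi\big((1-\eta)p_j\big),\qquad \tau=\max\{\eta,\ \varepsilon,\ \sqrt{\varepsilon/\alpha}\}.$$

Lemmas A.1 and A.2 give

$$1-p_1\le e^{\gamma\varepsilon}\delta^\gamma,\qquad p_j\ge1-\delta-2j\tau,\qquad p_j>0\ \text{ if }\delta,\eta<1.\tag{2}$$

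For $|u|\le jm$, split $u$ by a fixed rule into $j$ batches of size at most $m$, some possibly empty. Let $\bar{\mathcal A}^j(w,u)$ submit the batches in turn, starting from $w$.

**Lemma 3.1.** *Assume RU and $\eta$-utility. Suppose the scores $g_s:\mathcal W\to[0,1]$ satisfy $\mathbb E\,g_s(Y_s)\ge1-\delta$ for all $s\in\mathcal D$. Then, for $u\subseteq s$ with $|u|\le jm$,*

$$\mathbb E\,g_{s\setminus u}\big(\bar{\mathcal A}^j(\mathcal A(s),u)\big)\ge p_j.$$

When one output is likely enough, errors can be corrected between batches.

**Definition 3.2.** A scheme is *$\theta$-stable* if every $s\in\mathcal D$ has a model $w_s$ with $\mathbb P(\mathcal A(s)=w_s)\ge\theta$ and $f(w_s)=a(s)$. Its *margin* is $\kappa=\theta+\psi((1-\eta)\theta)-1$.

**Lemma 3.3.** *Suppose $\kappa>0$, and let $L=\lfloor\theta/\kappa\rfloor$. There are lists $\mathcal L(w,u)\subseteq\mathcal W$ of size at most $L$ such that $w_{s\setminus u}\in\mathcal L(w_s,u)$ whenever $u\subseteq s$ and $|u|\le m$.*

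Both lemmas are proved in Section B.

## 4. Memorization Beyond the Deletion Budget

Draw $S$ from any distribution on $\mathcal D$ and let $M=\mathcal A(S)$. The requests $U_1,\dots,U_K\subseteq S$ are listed in any order. They may depend on $S$ and on randomness independent of the algorithms. Set

$$V_i=a(S\setminus U_i),\qquad\mathcal H_i=(V_{<i},U_{\le i}),\qquad H_i=H(V_i\mid\mathcal H_i).$$

**Theorem 4.1.** *For every scheme and all integers $j_i\ge1$ with $|U_i|\le j_im$ almost surely,*

$$I(M;S)\ge\sum_{i=1}^K\big[p_{j_i}H_i-h(p_{j_i})\big]_+.$$

*Proof sketch.* By Lemma 3.1, $V_i$ can be guessed from $(M,U_i)$ with probability at least $p_{j_i}$ on every dataset. A pointwise guarantee of this kind permits a Fano inequality with no alphabet size. The chain rule adds up the contributions. □

Section E gives a version for the random targets $W_i$, which contains (1) as the case $j_i=1$. Theorem 4.1 is optimal in the following sense.

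**Theorem 4.2.** *Fix any $\alpha,\varepsilon,\eta,\delta,m$ and $j_1,\dots,j_K$. For each $q\ge2$ there are a reference learner, a scheme, a distribution of $S$, and requests with $|U_i|=j_im$ and $H_i=\log q$, such that, as $q\to\infty$,*

$$I(M;S)=\sum_{i=1}^K\big[p_{j_i}H_i-h(p_{j_i})\big]_++o(1).$$

For stable schemes, the request sizes disappear from the bound. Call the requests *linked* if each arises from $\emptyset$, or from an earlier request, by adding at most $m$ examples.

**Theorem 4.3.** *For a $\theta$-stable scheme with $\kappa>0$ and linked requests,*

$$I(M;S)\ge\theta\Big(\sum_{i=1}^KH_i-K\log L\Big)-h(\theta).$$

*If $L=1$, this holds for arbitrary requests.*

To compare with (1), take $\theta=1-\Delta_{\mathcal A}$. Lemma A.1 gives $\theta\ge\psi((1-\eta)\theta)\ge1-\bar\beta$. Thus $\bar\beta<1/2$ implies $\kappa>0$, and $\bar\beta<1/3$ implies $L=1$. For a deterministic learner, $\bar\beta<1/2$ already gives $L=1$, so **(1) holds with no penalty and no limit on request size**. More generally, a deterministic learner with $\eta<1$ has $\kappa>0$ and $L\le e^\varepsilon(1-\eta)^{-1/\gamma}$ for every finite $\varepsilon$.

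The three theorems are proved in Section C. We now revisit two examples of Radić et al., with proofs in Section D.

**Canonical threshold ERM.** On realizable samples from $[N]\times\{0,1\}$, let $a(s)$ be the smallest positive point, or $N+1$ if there is none. Put $q=\lfloor N/n\rfloor$. Under $P_{n,N}$, the sample consists of independent positive points $x_1,\dots,x_n$, with $x_i$ uniform on $\{(i-1)q+1,\dots,iq\}$. Hence $H(S)=n\log q$.

The earlier lower bound for this learner is at most $m\log q$. The ERM targets of requests within the budget cannot yield much more, because the $m+1$ smallest positive points suffice to answer all such requests.

**Theorem 4.4.** *For canonical thresholds and $S\sim P_{n,N}$:*

*(a) If $0<\delta\le1/2$, $\tau\le1/8$ and $q\ge32$, the infimum of $I(M;S)$ over all schemes is*

$$\Theta\big(\min\{n,m/\tau\}\log q\big).$$

*The lower constant is absolute and the upper constant is $O(\log(1/\delta))$.*

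*(b) If $\kappa>0$, every $\theta$-stable scheme has $I(M;S)\ge\theta n\log(q/L)-h(\theta)$, even for $m=1$.*

*(c) If $\kappa<0$ and $\varepsilon,\delta>0$, some $\theta$-stable scheme has $I(M;S)\le Cm\log q$, with $C$ independent of $m,n,N$.*

So the sign of $\kappa$ decides whether memorization must grow with $n$. In the high-accuracy limit we also obtain the leading constant. Let $\mathrm{Mem}_N$ be the infimum, over threshold schemes with $\eta=0$, of the supremum of $I(M;S)$ over all distributions on realizable samples. Let $-z=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 4.5.** *Fix $\alpha$ and $m$. As $N\to\infty$, then $\varepsilon\downarrow0$, then $\delta\downarrow0$,*

$$\frac{\mathrm{Mem}_N}{m\sqrt{\alpha/\varepsilon}\,\log N}\ \longrightarrow\ \Big(\frac{2z}{3}\Big)^{3/2}=1.946\ldots$$

*The first two limits may be read as either lower or upper limits.*

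*Proof sketch.* Count the correct answers a model gives as its smallest points are repeatedly deleted. One batch lowers this count by about $m$, yet RU allows its law to change very little. An Airy potential converts these facts into a lower bound on its mean. A matching scheme stores a random number of points. □

**Sparse least-squares regression.** Consider least squares with at most one nonzero weight in each of $K$ blocks of $q+1$ coordinates.

**Proposition 4.6.** *For each $j\ge2$ there is a distribution with $H(S)=K\log q$ on which no request of size at most $m$ changes the solution, yet every scheme has $I(M;S)\ge K(p_j\log q-h(p_j))$.*

Here the targets within the budget carry no information. If $\delta,\eta<1$ and $q$ is large, a constant fraction of the dataset must still be memorized at every fixed finite $\varepsilon$.

## 5. Related Work and Discussion

The setting, the chain-rule accounting and the designs of both examples come from Radić et al. (2026). Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed for exact unlearning with auxiliary state. The former give a small scheme for thresholds when tie-breaking may be chosen freely, whereas our bounds concern a prescribed learner. Jayraj et al. (2026) maintain a state whose remaining budget shrinks with each deletion, and show that one more allowed deletion can sharply raise its size. Definition 2.1 instead compares with a model whose budget is full, and we quantify the cost of that requirement. Cohen et al. (2026) show that deletions can expose retained data.

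Several ingredients are borrowed. Lemma 3.1 follows the group-privacy argument (Dwork & Roth, 2014), and guarantees on the entire state are familiar from sequential unlearning (Neel et al., 2021). Extremal Bernoulli maps like $\psi$ are iterated in optimal partition selection (Desfontaines et al., 2022; Harrison & Manurangsi, 2026). Lemma A.3 uses the standard Bernoulli reduction for Fano inequalities (Gerchinovitz et al., 2020). Definition 3.2 is a pointwise analogue of global stability (Bun et al., 2020). Storing runners-up is standard for top-$k$ views (Yi et al., 2003). Squared Airy densities are known minimizers of Fisher information, and have been used to design privacy noise (Alghamdi et al., 2023).

Amplification needs RU to hold on the smaller datasets reached by deletion, and it needs utility in the zero-one sense assumed in (1). Utility in a norm alone is not enough (Section E). We do not settle the boundary case $\kappa=0$, or the leading constant in Theorem 4.5 for fixed $\delta$ or positive $\eta$.

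## Impact Statement

A stronger deletion certificate can force a model to hold more information about the people who remain in the dataset. Such a certificate should not be read as a privacy guarantee for them.

## References

Alghamdi, W., Asoodeh, S., Calmon, F. P., Gomez, J. F., Kosut, O., and Sankar, L. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. In *ISIT*, 2023.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Bun, M., Livni, R., and Moran, S. An equivalence between private classification and online prediction. In *FOCS*, 2020.

Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. In *IEEE S&P*, 2015.

Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., and Shetty, A. The space complexity of learning-unlearning algorithms. In *COLT*, 2025.

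Cohen, A., Kohen, R., Nissim, K., and Stemmer, U. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

Desfontaines, D., Voss, J., Gipson, B., and Mandayam, C. Differentially private partition selection. *PoPETs*, 2022.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 9.

Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.

Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 2020.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., and Zhang, C. Ticketed learning-unlearning schemes. In *COLT*, 2023.

Ginart, A., Guan, M., Valiant, G., and Zou, J. Making AI forget you: Data deletion in machine learning. In *NeurIPS*, 2019.

Harrison, C. and Manurangsi, P. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

Jayraj, P., Sahoo, D., and Mittal, U. Exact unlearning after data curation. arXiv:2610.33426, 2026.

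Mironov, I. Rényi differential privacy. In *CSF*, 2017.

Neel, S., Roth, A., and Sharifi-Malvajerdi, S. Descent-to-delete: Gradient-based methods for machine unlearning. In *ALT*, 2021.

Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026. The main theorem is Theorem 4.3 of the workshop version.

Yi, K., Yu, H., Yang, J., Xia, G., and Chen, Y. Efficient maintenance of materialized top-$k$ views. In *ICDE*, 2003.

## A. Additional Technical Details

**Lemma A.1.** *The map $\psi$ is nondecreasing, is locally Lipschitz on $[0,1)$, and satisfies*

$$e^{-\varepsilon}x^{1/\gamma}\le\psi(x)\le x,\qquad1-\psi(x)\le e^{\gamma\varepsilon}(1-x)^\gamma.$$

*Every $y\in[\psi(x),x]$ has $d_\alpha(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\varepsilon$. If $d_\alpha(P,Q)\le\varepsilon$ and $0\le g\le1$, then $\mathbb E_Pg\ge\psi(\mathbb E_Qg)$.*

*Proof.* The functional $e^{(\alpha-1)D_\alpha}$ is jointly convex and lower semicontinuous. So the pairs $(x,y)$ with $d_\alpha(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\varepsilon$ form a closed convex set containing the diagonal. This gives the interval claim and shows that $\psi$ is convex with $0\le\psi(x)\le x$. Monotonicity and the Lipschitz property follow.

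The other two inequalities are instances of $P(E)\le(e^{D_\alpha(P\|Q)}Q(E))^\gamma$ (Mironov, 2017, Proposition 10). The last claim is data processing through $w\mapsto\mathrm{Ber}(g(w))$. □

**Lemma A.2.** *If $d_\alpha(P,Q)\le\varepsilon$, then*

$$\|\sqrt P-\sqrt Q\|_2^2\le v^2:=\frac{e^{(\alpha-1)\varepsilon}-1}{2\alpha(\alpha-1)},\qquad\mathrm{TV}(P,Q)\le\max\{\varepsilon,\sqrt{\varepsilon/\alpha}\}.$$

*In particular, $\psi(x)\ge x-\tau$.*

*Proof.* Write $\ell=dP/dQ=e^{2y}$. Using $y\sinh y\ge4\sinh^2(y/2)$,

$$\begin{aligned}\ell^\alpha+\ell^{1-\alpha}-\ell-1&=4e^y\sinh(\alpha y)\sinh((\alpha-1)y)\\&\ge4\alpha(\alpha-1)e^y\,y\sinh y\ \ge\ 4\alpha(\alpha-1)(\sqrt\ell-1)^2.\end{aligned}$$

The $Q$-integral of the left side is at most $2(e^{(\alpha-1)\varepsilon}-1)$, which proves the first bound.

Cauchy–Schwarz gives $\mathrm{TV}\le v$. If $(\alpha-1)\varepsilon\le1$, then $v^2\le\varepsilon/\alpha$. Otherwise apply this case at the smaller order $1+1/\varepsilon$, where the divergence is still at most $\varepsilon$, to get $\mathrm{TV}\le\varepsilon$. □

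**Lemma A.3.** *Let $V,\hat V$ be discrete, with $\mathbb P(\hat V=y\mid V=y)\ge p$ for every $y$ in the support of $V$. Then $I(V;\hat V)\ge pH(V)-h(p)$.*

*Proof.* For $c\ge p$, binary relative entropy satisfies

$$\mathrm{kl}(c,b)\ge p\log(1/b)-h(p).\tag{3}$$

Indeed, for $b\le p$ we have $\mathrm{kl}(c,b)\ge\mathrm{kl}(p,b)\ge p\log(1/b)-h(p)$, and for $b>p$ the right side is nonpositive. Let $\mu,\nu$ be the laws of $V,\hat V$. By data processing and (3),

$$I(V;\hat V)=\sum_y\mu_y\,D_{\mathrm{KL}}(P_{\hat V\mid V=y}\|\nu)\ge p\sum_y\mu_y\log\frac1{\nu_y}-h(p).$$

The last sum is a cross-entropy, so it is at least $H(V)$. □

**Lemma A.4** (Radić et al., 2026). *For any random variable $Z$, $\sum_iI(Z;V_i\mid\mathcal H_i)\le I(Z;V_{\le K},U_{\le K})$. For $Z=M$, the right side is at most $I(M;S)$.*

*Proof.* Expand the right side in the order $U_1,V_1,U_2,V_2,\dots$ and drop the terms for the $U_i$. The second claim holds because, given $S$, the model is independent of the requests and targets. □

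## B. Deferred Proofs from Section 3

*Proof of Lemma 3.1.* We use induction on $j$, for all datasets and batch sequences at once. The case $j=1$ follows from RU and Lemma A.1.

Given $j+1$ batches, let $u_1$ be the first and put $s'=s\setminus u_1\in\mathcal D$. Let $G(w)\in[0,1]$ be the expected value of $g_{s\setminus u}$ after the other $j$ batches are submitted starting from $w$. The induction hypothesis for $s'$ gives $\mathbb E\,G(\mathcal A(s'))\ge p_j$. Utility and $G\ge0$ then give $\mathbb E\,G(Y_{s'})\ge(1-\eta)p_j$. By RU for $(s,u_1)$ and Lemma A.1,

$$\mathbb E\,G\big(\bar{\mathcal A}(\mathcal A(s),u_1)\big)\ge\psi((1-\eta)p_j)=p_{j+1}.\qquad\square$$

*Proof of Lemma 3.3.* We have $\mathbb P(Y_{s\setminus u}=w_{s\setminus u})\ge(1-\eta)\theta$. By RU and Lemma A.1, $\bar{\mathcal A}(\mathcal A(s),u)$ differs from $w_{s\setminus u}$ with probability at most $1-\psi((1-\eta)\theta)=\theta-\kappa$. Restricting to the event $\mathcal A(s)=w_s$ yields

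$$\theta\,\mathbb P\big(\bar{\mathcal A}(w_s,u)\ne w_{s\setminus u}\big)\le\theta-\kappa.$$

So $\bar{\mathcal A}(w_s,u)=w_{s\setminus u}$ with probability at least $\kappa/\theta$. Let $\mathcal L(w,u)$ consist of the values that $\bar{\mathcal A}(w,u)$ takes with probability at least $\kappa/\theta$. There are at most $L$ of them. □

## C. Deferred Proofs from Section 4

*Proof of Theorem 4.1.* Let $\hat V_i=f(\bar{\mathcal A}^{j_i}(M,U_i))$. Lemma 3.1 with $g_s(w)=\mathbb I\{f(w)=a(s)\}$ gives

$$\mathbb P(\hat V_i=V_i\mid S,U_{\le K})\ge p_{j_i}.$$

The pair $(V_i,\mathcal H_i)$ is a function of $(S,U_{\le K})$, so the same bound holds given $(V_i,\mathcal H_i)$. Given $\mathcal H_i$, the guess $\hat V_i$ depends only on $M$ and fresh randomness. Data processing and Lemma A.3, applied conditionally on $\mathcal H_i$, give

$$I(M;V_i\mid\mathcal H_i)\ge I(\hat V_i;V_i\mid\mathcal H_i)\ge p_{j_i}H_i-h(p_{j_i}).$$

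The left side is also nonnegative. Sum using Lemma A.4. □

*Proof of Theorem 4.2.* **The task.** Draw $Z_1,\dots,Z_K$ independently and uniformly from $[q]$. For each $i$, the dataset $S$ contains a record $(i,Z_i)$ and $j_im$ copies of a marker $c_i$. The request $U_i$ consists of these copies. Let $\mathcal D$ contain all sub-multisets of the possible values of $S$.

A dataset has type *full* if nothing is missing. It has type $(i,t)$ if only copies of $c_i$ are missing and $t<j_im$ of them remain, and its *level* is then $\lceil t/m\rceil$. All other datasets have type $\bot$. The type of $s\setminus u$ is determined by $u$ and the type of $s$. Put $a(s)=Z_i$ on type $(i,0)$ and $a(s)=0$ otherwise. Then $H_i=\log q$.

**The learner.** Let $R_x$ be the channel on $[q]$ that keeps its input with probability $x$ and otherwise outputs a uniformly random different symbol. For every $k\in[q]$,

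$$d_\alpha(R_x(k),R_y(k))=d_\alpha(\mathrm{Ber}(x),\mathrm{Ber}(y)).$$

Set $r_0=\tilde r_0=1-\delta$ and, for $\ell\ge1$,

$$r_\ell=\psi(\tilde r_{\ell-1}),\qquad\tilde r_\ell=(1-\eta)r_\ell+\frac{\eta(1-r_\ell)}{q-1}.$$

Thus $R_{1-\eta}\circ R_{r_\ell}=R_{\tilde r_\ell}$ for $\ell\ge1$.

The model records the type. For type $(i,t)$ at level $\ell$, it also stores the symbol $R_{r_\ell}(Z_i)$. For a full dataset, it stores independent symbols $R_{r_{j_i}}(Z_i)$, $i\in[K]$, and the $i$th is said to be at level $j_i$. The readout is the symbol at level zero, and is $0$ otherwise.

**The unlearner.** An empty request applies $R_{1-\eta}$ to the symbol of a model of type $(i,t)$ with $t\ge1$, and fixes all other models. Utility and accuracy follow, and $Y_s$ carries $R_{\tilde r_\ell}(Z_i)$ on type $(i,t)$ at level $\ell$.

A nonempty request updates the type. If the new type is $\bot$, all symbols are dropped and the divergence is zero. Otherwise only the relevant symbol is kept, and its level $\ell\ge1$ either stays or falls by one.

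- If the level stays, apply $R_{1-\eta}$. The divergence is zero.
- If the level falls, leave the symbol alone. The divergence is $d_\alpha(\mathrm{Ber}(r_\ell),\mathrm{Ber}(\tilde r_{\ell-1}))\le\varepsilon$.

So RU holds. (The scheme extends to all datasets: store any $s\notin\mathcal D$ verbatim, and answer $u$ with a fresh sample of $Y_{s\setminus u}$.)

**Memorization.** By independence,

$$I(M;S)=\sum_i\big[\log q-h(r_{j_i})-(1-r_{j_i})\log(q-1)\big].$$

We have $r_1=p_1$. If $\eta=0$, then $r_\ell=p_\ell$ for all $\ell\ge1$. If $\eta>0$, then $(1-\eta)p_\ell<1$, and the Lipschitz property of $\psi$ gives $r_\ell=p_\ell+O(1/q)$ by induction. So the $i$th summand is $p_{j_i}\log q-h(p_{j_i})+o(1)$. Finally, $p_{j_i}\log q-h(p_{j_i})\ge0$ for large $q$. □

*Proof of Theorem 4.3.* For each $i$, let $U_i'$ be the first of $\emptyset,U_1,\dots,U_{i-1}$ that $U_i$ extends by at most $m$ examples. Fix an ordering of $\mathcal W$, and let $E_i\in[L]$ be the position of $w_{S\setminus U_i}$ in the list $\mathcal L(w_{S\setminus U_i'},U_i\setminus U_i')$.

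Put $Z=(w_S,E_1,\dots,E_K)$. By induction on $i$, the pair $(Z,U_{\le i})$ determines $w_{S\setminus U_i}$, and hence $V_i$. If $L=1$, this holds for arbitrary requests with $Z=w_S$, by applying Lemma 3.3 one example at a time. Lemma A.4 gives

$$\sum_iH_i=\sum_iI(Z;V_i\mid\mathcal H_i)\le H(Z)\le H(w_S)+K\log L.$$

Lemma A.3 with $V=w_S$ and $\hat V=M$ gives $I(M;S)\ge I(M;w_S)\ge\theta H(w_S)-h(\theta)$. Combining the two inequalities proves the theorem. □

## D. Constructions and Proofs for the Examples

Let $\sigma_k(s)$ list the $k$ smallest positive points of $s$ in order, padded with $N+1$. It is empty if $k\le0$. Striking out the positive points of $u$ and truncating turns $\sigma_k(s)$ into $\sigma_{k-|u|}(s\setminus u)$. We call this the *list update*. The readout of a nonempty list is its first entry.

If the model consists of $\sigma_J(S)$ and other fields, where $J$ and those fields are jointly independent of $S$, then

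$$I(M;S)\le\mathbb E[J_+]\log(N+1),\quad\text{and}\quad I(M;S)\le\min\{n,\mathbb E J_+\}\log q\ \text{ under }P_{n,N}.\tag{4}$$

For a real random variable $X$ and $b>0$, the *shift scheme* stores $\sigma_J(s)$ with $J=\lceil bX\rceil$ and unlearns by the list update. Since $J-r=\lceil b(X-r/b)\rceil$, data processing shows that it is a scheme with

$$\eta=0,\qquad\delta=\mathbb P(X\le0),\qquad\varepsilon=\sup_{0\le y\le m/b}d_\alpha(X-y,X).\tag{5}$$

### Proof of Theorem 4.4

**Lower bounds.** Take $U_i=\{x_1,\dots,x_{i-1}\}$. These requests are linked, $V_i=x_i$, and $H_i=\log q$. Theorem 4.3 with $K=n$ proves (b).

For (a), take $K=\min\{n,m\lfloor1/(8\tau)\rfloor\}\ge\frac1{16}\min\{n,m/\tau\}$, with $K=n$ if $\tau=0$. By (2), all the weights needed are at least $1/4$. Theorem 4.1 gives $I(M;S)\ge K(\frac14\log q-\log2)\ge\frac K{20}\log q$.

**Upper bound in (a).** If $\tau=0$, store the dataset.

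Suppose $\tau=\max\{\varepsilon,\sqrt{\varepsilon/\alpha}\}>0$. Use the shift scheme with $b=m/\tau$ and $X=\log(1/\delta)+\Lambda$, where $\Lambda$ is standard Laplace. A shift by $y\le\tau$ changes the log-density by at most $\tau$. Two laws whose log-likelihood ratio is bounded by $\tau$ in absolute value satisfy $d_\alpha\le\min\{\tau,\alpha\tau^2/2\}$ (Bun & Steinke, 2016, Proposition 3.3), and this is at most $\varepsilon$. Also $\mathbb P(X\le0)=\delta/2$ and $\mathbb EJ_+\le1+b(1+\log(1/\delta))$. Apply (4) and (5).

Suppose instead $\tau=\eta>0$. Let $\rho=(1-\eta)^{1/m}$, and store $\sigma_J(s)$ where $\mathbb P(J>m+k)=\rho^k$ for integers $k\ge0$. On a request of size $r\le m$, if $J-r>m$, return the updated list with probability $\rho^{m-r}$. In every other case return $\sigma_1(s\setminus u)$, which is available because $J>m$. Models that the learner never produces are left unchanged.

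By memorylessness, for every $r$ the output has the law of $\sigma_J(s\setminus u)$ with probability $\rho^m=1-\eta$, and equals $\sigma_1(s\setminus u)$ otherwise. So this scheme has $\varepsilon=\delta=0$ and $\eta$-utility. Finally, $\mathbb EJ=m+1/(1-\rho)\le2m/\eta$, and (4) applies.

**Construction for (c).** The model stores enough points to last until a checkpoint. As the dataset shrinks, probability moves from one checkpoint to the next, crossing the middle range in a single step.

Choose $\theta'\in[1/2,1)$ with $\theta'>\theta$ and $\psi((1-\eta)\theta')\le1-\theta'$. If $\theta<1/2$, take $\theta'=1/2$. Otherwise use $\kappa<0$ and continuity of $\psi$. Let $G$ be integer-valued with law $\pi(k)\propto\xi^{|k|}$, where $\xi>0$ is so small that $\pi(0)\ge\max\{\theta/\theta',1-\delta\}$.

Let $\nu_y$ be the law of the independent sum $G+\mathrm{Ber}(y)$. Then $|\partial_y\log\nu_y(k)|\le1/\xi$. So there is a grid $0=y_0\le\dots\le y_B=1$ with one *special step* $(y_e,y_{e+1})=(1-\theta',\theta')$, such that $d_\alpha(\nu_{y_r},\nu_{y_{r+1}})\le\varepsilon$ for all $r\ne e$.

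Given $s$, write $\lfloor|s|/m\rfloor=cB+r$ with $0\le r<B$. Draw a checkpoint $T$ with $T-c\sim\nu_{y_r}$, and store

$$(|s|,\ T,\ \sigma_J(s)),\qquad J=|s|-mB(T-2).$$

Then $J\ge1$ whenever $T\le c+1$, and $\mathbb EJ_+\le mB(3+\mathbb E|G|)$. Since $\max\{y_r,1-y_r\}\ge\theta'$, one of the values $T=c$ and $T=c+1$ has probability at least $\theta'\pi(0)\ge\theta$. This proves stability, and (4) gives the memorization bound.

The empty request does nothing unless $r=e$. In that case put $y'=\min\{1-(1-\eta)\theta',\theta'\}$. Increase $T$ by one, truncating the list accordingly, with probability

$$\frac{(y'-y_e)\,\pi(T-c)}{\nu_{y_e}(T-c)}\le\frac{y'-y_e}{1-y_e}\le\eta.$$

This moves mass $(y'-y_e)\pi(k)$ from each $k$ to $k+1$, so it turns $\nu_{y_e}$ into $\nu_{y'}$. For every $r$, the model $Y_s$ therefore has $T\le c+1$ with probability at least $\pi(0)\ge1-\delta$. Utility and accuracy follow.

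A nonempty request updates the size and the list, and keeps $T$. If $\lfloor|s|/m\rfloor$ is unchanged, it then applies the empty-request map, and the divergence is zero. Otherwise $\lfloor|s|/m\rfloor$ falls by one. With $(c,r)$ denoting the new values, $T-c$ now has law $\nu_{y_{r+1}}$; this includes $r=B-1$, because $\nu_1$ is $\nu_0$ shifted by one. For $r\ne e$, RU follows from the choice of grid. For $r=e$, data processing gives

$$d_\alpha(\nu_{\theta'},\nu_{y'})\le d_\alpha\big(\mathrm{Ber}(1-\theta'),\mathrm{Ber}(1-y')\big).$$

Either $y'=\theta'$, or $1-y'=(1-\eta)\theta'$ and $\psi(1-y')\le1-\theta'\le1-y'$. In both cases Lemma A.1 bounds the right side by $\varepsilon$. □

### Proof of Theorem 4.5

We use the following facts (DLMF, §§9.2, 9.7, 9.9). The Airy function satisfies $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$ and is positive on $(-z,\infty)$. As $y\to\infty$, it decays faster than exponentially and $\mathrm{Ai}'(y)/\mathrm{Ai}(y)=-\sqrt y\,(1+O(y^{-3/2}))$.

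**Lower bound, step 1: counting correct answers.** Fix a scheme and an integer $B\ge1$. Let $n=Bm+1$, draw $x_1,\dots,x_n$ from $P_{n,N}$, and put $S_t=\{x_{tm+1},\dots,x_n\}$ for $0\le t\le B$.

For $t<B$, *round $t$* acts on a model $w$ as follows. For each $r\in[m]$, it computes $\bar{\mathcal A}(w,\{x_{tm+1},\dots,x_{tm+r}\})$ and scores a point if the readout equals $x_{tm+r+1}$. It passes the model obtained for $r=m$ to the next round.

Start at round $t$ with $\mathcal A(S_t)$. Let $C_t$ be the total score, and let $C_t'$ be the part earned after round $t$. Set $C_B=0$. For $t<B$, Lemma 3.1 gives

$$0\le C_t-C_t'\le m,\qquad\mathbb E(C_t-C_t')\ge mp_1.\tag{6}$$

Given the points, $C_t'$ and $C_{t+1}$ come from the same procedure, applied to an unlearned model and to $\mathcal A(S_{t+1})$ respectively. Since $\eta=0$, RU and Lemma A.2 show that their laws satisfy $\|\sqrt P-\sqrt Q\|_2\le v$. The squared distance is jointly convex, so this also holds unconditionally.

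The guess for $x_i$ uses only $\mathcal A(S_t)$, the points of $S_t$ before $x_i$, and fresh randomness. The chain rule and Fano's inequality therefore give

$$I(\mathcal A(S_t);S_t)\ge\mathbb E[C_t]\log q-n\log2.\tag{7}$$

**Step 2: the potential.** Fix $0<\zeta<z$, and let $g(x)=-\mathrm{Ai}'(x-\zeta)/\mathrm{Ai}(x-\zeta)$ for $x\ge0$. Then

$$g'(x)-g(x)^2=\zeta-x.\tag{8}$$

By the asymptotics above, $g'(x)\to0$ as $x\to\infty$. So $c=\sup|g'|$ is finite, and the modulus of continuity $\omega$ of $g'$ tends to zero at zero. Both depend only on $\zeta$.

Put $\lambda=v\sqrt{3/\zeta}$, $X_t=\lambda C_t/m$, $X_t'=\lambda C_t'/m$ and $\mu=\max_t\mathbb EX_t$. By (6) and the mean value theorem,

$$\mathbb Eg(X_t)-\mathbb Eg(X_t')\ge\lambda\big[\mathbb Eg'(X_t)-c(1-p_1)-\omega(\lambda)\big].$$

Factor $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. Cauchy–Schwarz, AM–GM and $v^2/\lambda=\lambda\zeta/3$ give

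$$\begin{aligned}|\mathbb Eg(X_t')-\mathbb Eg(X_{t+1})|&\le v\Big(\sqrt{\mathbb Eg(X_t')^2}+\sqrt{\mathbb Eg(X_{t+1})^2}\Big)\\&\le\lambda\Big[\frac\zeta3+\frac12\mathbb Eg(X_t')^2+\frac12\mathbb Eg(X_{t+1})^2\Big].\end{aligned}$$

Moreover, (8) and $0\le X_t-X_t'\le\lambda$ imply $g(X_t')^2\le g(X_t)^2+\omega(\lambda)$. With $E=c(1-p_1)+2\omega(\lambda)$, we obtain

$$\frac{\mathbb Eg(X_t)-\mathbb Eg(X_{t+1})}{\lambda}\ge\mathbb Eg'(X_t)-\frac12\mathbb Eg(X_t)^2-\frac12\mathbb Eg(X_{t+1})^2-\frac\zeta3-E.$$

Sum over $0\le t<B$. Since $X_B=0$, the left side telescopes to at most $c\mu/\lambda$. By (8), the right side is at least $B(2\zeta/3-\mu-E)-g(0)^2/2$. Thus

$$\mu\Big(1+\frac c{\lambda B}\Big)\ge\frac{2\zeta}3-E-\frac{g(0)^2}{2B}.$$

This holds for every scheme and every $N\ge n$. Insert it in (7) for the maximizing $t$, let $N\to\infty$, and then let $B\to\infty$:

$$\liminf_{N\to\infty}\frac{\mathrm{Mem}_N}{\log N}\ge\frac m\lambda\Big(\frac{2\zeta}3-E\Big).$$

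As $\varepsilon\downarrow0$, we have $1/\lambda\sim\sqrt{2\zeta/3}\,\sqrt{\alpha/\varepsilon}$ and $E\to c\delta$. Letting $\delta\downarrow0$ and then $\zeta\uparrow z$ proves the lower bound.

**Upper bound.** Let $\phi(x)\propto\mathrm{Ai}(x-z)$ on $[0,\infty)$, with $\int\phi^2=1$. Then $\phi(0)=0$ and $\phi''=(x-z)\phi$. Multiplying this equation by $\phi$ and by $x\phi'$, and integrating by parts, gives

$$\int\phi'^2=z-\int x\phi^2,\qquad\int\phi'^2=2\int x\phi^2-z.$$

So a variable $X_\star$ with density $\phi^2$ has mean $2z/3$ and Fisher information $4\int\phi'^2=4z/3$.

Let $X=X_\star+\xi\Lambda$, where $\Lambda$ is an independent standard Laplace variable and $\xi>0$ is small enough that $\mathbb P(X\le0)\le\delta$. Its density $\varrho$ is positive and $C^1$, with $|\varrho'/\varrho|\le1/\xi$. Convolution does not increase Fisher information, so $\mathcal I=\int\varrho'^2/\varrho\le4z/3$.

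The likelihood ratio $\ell_y=\varrho(X+y)/\varrho(X)$ has mean one and is uniformly $1+O(|y|)$. Taylor expansion and dominated convergence give, as $y\to0$ from either side,

$$\mathbb E\,\ell_y^\alpha=1+\tfrac12\alpha(\alpha-1)\,\mathcal I\,y^2+o(y^2).$$

Hence $d_\alpha(X-y,X)\le(2z\alpha/3+o(1))y^2$. By (5), the shift scheme with $b=(1+\xi)m\sqrt{2z\alpha/(3\varepsilon)}$ satisfies RU for all small $\varepsilon$. It has $\mathbb EJ_+\le1+b(2z/3+\xi)$. Apply (4), let $N\to\infty$ and $\varepsilon\downarrow0$, and then let $\xi\downarrow0$. □

### Proof of Proposition 4.6

Let block $i$ have basis vectors $e_{i,0},\dots,e_{i,q}$. Include $jm$ copies of the example $(e_{i,0},2)$ and one example $(e_{i,Z_i},1)$, where the $Z_i$ are independent and uniform on $[q]$. The loss separates over blocks.

While a copy of $(e_{i,0},2)$ remains, the unique optimum in block $i$ is $2e_{i,0}$. Its loss is at most $1$, whereas any other support has loss at least $4$. Since $j\ge2$, no request of size at most $m$ changes the solution.

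Let $U_i$ remove all $jm$ copies. The optimum in block $i$ becomes $e_{i,Z_i}$ and the other blocks are unchanged, so $H_i=\log q$. Apply Theorem 4.1 on the finite family of sub-multisets of these datasets. □

## E. Random Targets and Continuous Model Spaces

**Proposition E.1.** *Assume RU and $\eta$-utility, with $\mathcal W$ finite. Define $p_j$ using $\delta=\min\{1,\eta+\Delta_{\mathcal A}\}$. If $|U_i|\le j_im$ and the $W_i=\mathcal A(S\setminus U_i)$ are independent runs, then*

$$I(M;S)\ge\sum_{i=1}^K\big[H(W_i\mid W_{<i},U_{\le i})-F(1-p_{j_i})\big]_+.$$

*Proof.* The scores $g_s(w)=\mathbb P(\mathcal A(s)=w)$ satisfy $\mathbb Eg_s(Y_s)\ge(1-\eta)(1-\Delta_{\mathcal A})\ge1-\delta$. By Lemma 3.1, $\bar{\mathcal A}^{j_i}(M,U_i)$ equals $W_i$ with probability at least $p_{j_i}$. Fano's inequality gives $H(W_i\mid M,U_i)\le F(1-p_{j_i})$. Apply Lemma A.4 with $W_i$ in place of $V_i$. □

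By (2), $1-p_1\le\bar\beta$, so this contains (1).

Lemma 3.1 does not use countability. Now let $\mathcal W$ be a standard Borel space, and let $a$ and $f$ take values in a Polish metric space $(\mathcal V,d)$.

**Proposition E.2.** *Assume RU, $\eta$-utility, and $\mathbb P(d(f(Y_s),a(s))>\rho)\le\delta$ for all $s$. Put $b_i=\sup_y\mathbb P(d(V_i,y)\le\rho\mid\mathcal H_i)$. If $|U_i|\le j_im$, then*

$$I(M;S)\ge\sum_{i=1}^K\big[p_{j_i}\,\mathbb E\log(1/b_i)-h(p_{j_i})\big]_+.$$

*Proof.* Define $\hat V_i$ as in the proof of Theorem 4.1 and condition on $\mathcal H_i$. By Lemma 3.1, the event $d(V_i,\hat V_i)\le\rho$ has probability at least $p_{j_i}$ under the joint law. Under the product of the marginals it has probability at most $b_i$. Apply data processing and (3), average over $\mathcal H_i$, and sum using Lemma A.4. □

This covers continuous learners that add their own noise and leave the model unchanged on an empty request.

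**Example E.3** (Norm utility does not amplify). Take canonical thresholds with $\mathcal W=\mathbb R$, and fix $0<\rho<1/2$. Let $\mathcal A(s)$ equal $a(s)$ plus an offset in $(0,\rho)$ that encodes $\sigma_{m+1}(s)$. On such a model, let the unlearner return $a(s\setminus u)$ for every $|u|\le m$, including $u=\emptyset$. Let it fix all other models. This pair has $\varepsilon=0$, and an empty request moves every model by less than $\rho$. Yet $I(M;S)\le(m+1)\log(N+1)$ for every distribution of $S$.
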